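# A Short Convergence Proof for 1-Bit Gradient Coding in the Presence of Stragglers

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper revisits the convergence of 1-bit GC-DL, the method of Li and Skoglund for distributed learning (DL) with stragglers. Their main theorem bounds the mean squared error for strongly convex loss functions. Its proof combines a pair-by-pair expansion of the workers' messages with an external convergence lemma, which is proved by induction. We give a self-contained proof that consists of one variance computation and one telescoping sum. It requires the gradients to be bounded only in mean square, and it lowers the leading constant from 4 to 2, which is best possible. The two guarantees for non-convex loss functions follow from the same variance computation.

## I. INTRODUCTION

In distributed learning (DL), workers compute gradients on parts of a dataset and combine them to update a common parameter vector. Workers that fail to respond are called stragglers. Gradient coding (GC) compensates for them by storing each data sample at several workers [1].

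Several GC methods have been designed for random stragglers. In [2], the samples are replicated in a pair-wise balanced manner, and the sum of the received messages is an unbiased estimate of the gradient. In [3], Li and Skoglund quantize these messages to one bit per coordinate, obtaining the method 1-bit GC-DL. In [4], biased compression with error feedback is analyzed for smooth loss functions. In [5], the code and a multi-bit quantizer are optimized jointly for heterogeneous workers.

The main theorem of [3], its Theorem 1, is an $O(1/T)$ error bound for strongly convex loss functions. Its proof has two parts. First, the second moment of the update is expanded over pairs of workers, joint signs of quantized coordinates, and pairs of samples. Second, as in [2], the rate is imported from [6, Lemma 1]. That lemma in turn needs an auxiliary bound on the initial distance, a check of the first iterates, and an induction. The closest later analysis is [5], which works with the variance rather than the second moment. Its strongly convex bound [5, Theorem 2] keeps the constant 4 of [6].

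The contributions of this paper are the following:

1) We prove the main theorem of [3] without invoking any convergence result. One telescoped inequality bounds every iterate, including the first, so the auxiliary bound, the base cases and the induction all disappear. No joint distribution of two messages is computed.

2) The same argument gives a stronger statement, with a weaker gradient assumption and the optimal constant 2. It also covers a uniformly random assignment of the samples.

3) We recover Theorems 2 and 3 of [3], on non-convex loss functions, from the same lemma.

The tools we use are classical, and their sources are as follows:

1) Variance: Adding the variances of independent compressors is standard [7, Section 2.4], as is treating an absent worker as part of the compressor [8, Appendix D.2]. A bound by the squared total weights of the workers, as in (8) below, appears in [5, Lemma 1]. The count of pairs in (9) is that of [2], [3].

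2) Telescoping: Weighting the squared distance by $t^2$ is the device in the usual proof of Blackwell's approachability theorem [9]. A weighted telescoping sum is also used in [10] to simplify the analysis of stochastic gradient descent, with a different learning rate and averaged iterates.

Section II gives the problem model and Section III recalls the method. Section IV contains the analysis, and Section V concludes.

## II. PROBLEM MODEL

We keep the notation of [3]. The dataset $\mathbf A$ consists of samples $\mathbf a_1,\dots,\mathbf a_m$ with differentiable losses $L(\mathbf a_i,\cdot)$ on $\mathbb R^w$. The goal is to minimize

$$\hat L(\boldsymbol\beta)=\hat L(\mathbf A,\boldsymbol\beta)=\sum_{i=1}^m L(\mathbf a_i,\boldsymbol\beta).$$

There are $n$ workers. Worker $j$ holds the samples indexed by $\mathcal S_j$, and sample $i$ is held by $d_i\ge1$ workers. In iteration $t$, worker $j$ is a straggler ($I_j^t=0$) with probability $p<1$ and responds ($I_j^t=1$) otherwise. These indicators are independent across workers and iterations.

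## III. THE 1-BIT GC-DL METHOD

In the **data distribution stage**, the assignment is pair-wise balanced: any two distinct samples $i,i'$ are held together by exactly $d_id_{i'}/n$ workers.

In the **learning stage**, a responding worker $j$ forms

$$\mathbf f_j^t=\frac{1}{1-p}\sum_{i\in\mathcal S_j}\frac{\nabla L(\mathbf a_i,\boldsymbol\beta_t)}{d_i}.$$

It sends $\|\mathbf f_j^t\|$ and a random vector $\mathbf h_j^t\in\{-1,+1\}^w$, whose $k$-th entry equals $+1$ with probability $\frac12+\frac12(\mathbf f_j^t)_k/\|\mathbf f_j^t\|$. If $\mathbf f_j^t=\mathbf 0$, the signs are arbitrary. Thus $\|\mathbf f_j^t\|\mathbf h_j^t$ has mean $\mathbf f_j^t$ and squared norm exactly $w\|\mathbf f_j^t\|^2$. Given the past, the workers quantize independently of one another and of the straggler indicators. The update is

$$\boldsymbol\beta_{t+1}=\boldsymbol\beta_t-\gamma_t\hat{\mathbf g}_t,\qquad \hat{\mathbf g}_t=\sum_{j=1}^n I_j^t\|\mathbf f_j^t\|\mathbf h_j^t. \tag{1}$$

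We fix the initial point. Each iterate then takes finitely many values, so all expectations below are finite.

## IV. THEORETICAL ANALYSIS

Let $\mathbf g_t=\nabla\hat L(\boldsymbol\beta_t)$, and let $\mathbb E_t$ denote expectation given the iterations before $t$. For a bound at time $T$, we assume that

$$\mathbb E\|\nabla L(\mathbf a_i,\boldsymbol\beta_t)\|^2\le C\qquad\text{for all } i \text{ and all } t\le T. \tag{2}$$

This follows from the pointwise bound $\|\nabla L(\mathbf a_i,\boldsymbol\beta_t)\|^2\le C$ assumed in [3]. Under that pointwise bound, a random initial point is also covered, by conditioning on it. Define

$$\kappa=\frac{w-(1-p)}{1-p},\qquad V=\kappa C\left(\frac{m^2-m}{n}+\sum_{i=1}^m\frac1{d_i}\right),\qquad G=Cm^2+V. \tag{3}$$

In this notation, Theorem 1 of [3] asserts that $\mathbb E\|\boldsymbol\beta_T-\boldsymbol\beta^*\|^2\le 4G/(\lambda^2T)$.

### A. $\lambda$-strongly convex loss functions

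*Definition 1 (Strongly Convex):* For $\lambda>0$, we call $\hat L$ $\lambda$-strongly convex if, for all $\boldsymbol\beta,\boldsymbol\beta'$,

$$\hat L(\boldsymbol\beta)\ge\hat L(\boldsymbol\beta')+\langle\nabla\hat L(\boldsymbol\beta'),\boldsymbol\beta-\boldsymbol\beta'\rangle+\frac\lambda2\|\boldsymbol\beta-\boldsymbol\beta'\|^2. \tag{4}$$

Only one lemma is needed, and it does not use convexity.

*Lemma 1:* Under (2), for $t\le T$,

$$\mathbb E_t\hat{\mathbf g}_t=\mathbf g_t,\qquad \mathbb E\|\hat{\mathbf g}_t\|^2\le\mathbb E\|\mathbf g_t\|^2+V\le G. \tag{5}$$

*Proof:* Given the past, the $j$-th summand of $\hat{\mathbf g}_t$ has mean

$$\mathbf u_j=(1-p)\mathbf f_j^t=\sum_{i\in\mathcal S_j}\frac{\nabla L(\mathbf a_i,\boldsymbol\beta_t)}{d_i} \tag{6}$$

and variance $(1-p)w\|\mathbf f_j^t\|^2-\|\mathbf u_j\|^2=\kappa\|\mathbf u_j\|^2$. The means add up to $\mathbf g_t$, because sample $i$ occurs $d_i$ times. The variances add by independence, so

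$$\mathbb E_t\|\hat{\mathbf g}_t\|^2=\|\mathbf g_t\|^2+\kappa\sum_{j=1}^n\|\mathbf u_j\|^2. \tag{7}$$

By (2) and the triangle inequality for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$,

$$\mathbb E\|\mathbf g_t\|^2\le Cm^2,\qquad \mathbb E\|\mathbf u_j\|^2\le C\Big(\sum_{i\in\mathcal S_j}\frac1{d_i}\Big)^2. \tag{8}$$

Counting the workers that hold each ordered pair of samples gives

$$\sum_{j=1}^n\Big(\sum_{i\in\mathcal S_j}\frac1{d_i}\Big)^2=\sum_{i\ne i'}\frac{d_id_{i'}/n}{d_id_{i'}}+\sum_i\frac{d_i}{d_i^2}=\frac{m^2-m}{n}+\sum_i\frac1{d_i}. \tag{9}$$

Taking expectations in (7) now yields (5). ∎

*Theorem 1 (Convergence for $\lambda$-Strongly Convex Loss Functions):* Let $\hat L$ be $\lambda$-strongly convex with minimizer $\boldsymbol\beta^*$, and run (1) from $\boldsymbol\beta_1$ with $\gamma_t=1/(\lambda t)$. For every $T\ge1$, assumption (2) implies

$$\mathbb E\|\boldsymbol\beta_T-\boldsymbol\beta^*\|^2\le\frac{G}{\lambda^2\max\{1,T-1\}}\le\frac{2G}{\lambda^2T}. \tag{10}$$

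*Proof:* Put $\mathbf x_t=\lambda(\boldsymbol\beta_t-\boldsymbol\beta^*)$ and $e_t=\mathbb E\|\mathbf x_t\|^2$, so that (1) reads $t\mathbf x_{t+1}=t\mathbf x_t-\hat{\mathbf g}_t$. Add (4) for the two orderings of $\boldsymbol\beta_t$ and $\boldsymbol\beta^*$. Since $\nabla\hat L(\boldsymbol\beta^*)=\mathbf 0$, this gives $\langle\mathbf x_t,\mathbf g_t\rangle\ge\|\mathbf x_t\|^2$. Hence, by Lemma 1,

$$t^2e_{t+1}=t^2e_t-2t\,\mathbb E\langle\mathbf x_t,\mathbf g_t\rangle+\mathbb E\|\hat{\mathbf g}_t\|^2\le(t-1)^2e_t-e_t+G. \tag{11}$$

Summing over $t=1,\dots,N$, for any $1\le N\le T$, we obtain

$$N^2e_{N+1}+(e_1+\dots+e_N)\le NG. \tag{12}$$

Taking $N=1$ gives $e_1\le G$. For $T\ge2$, taking $N=T-1$ gives $e_T\le G/(T-1)$. ∎

This completes the proof of the main theorem of [3]. The weight $t^2$ is natural because $\mathbf x_{t+1}$ is the average of the vectors $\mathbf x_s-\hat{\mathbf g}_s$, $s\le t$. By strong convexity, each new vector has non-positive expected inner product with the average of the earlier ones. This is Blackwell's condition [9] for approaching the origin.

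The next three remarks are not needed for the proof.

*Remark 1 (The constant 2 is optimal):* Take $m=n=w=\lambda=1$ and $p=0$, so that $V=0$ and (1) is gradient descent. For $0<\varepsilon<1$, let $\hat L(\beta)$ equal $\beta^2/2$ for $\beta\le0$ and $\beta^2/(2\varepsilon)$ for $\beta\ge0$. From $\beta_1=\varepsilon$ we get $\beta_2=\varepsilon-1$, and all later iterates lie in $[-1,0]$. We may therefore take $C=G=1$. At $T=2$ the squared error is $(1-\varepsilon)^2$, while the bound in (10) is $1$. So no constant below 2 is valid for all $T$.

*Remark 2 (The gradient assumption):* A strongly convex function cannot have bounded gradients on all of $\mathbb R^w$ [11], which is why (2) concerns only the iterates. In the setting of Theorem 1, (2) holds with one constant for all $T$ whenever the sample gradients are Lipschitz. Indeed, at iteration $t$ we may then take $C$ to be a fixed multiple of $1+e_t$. Inequality (11) gives $1+e_{t+1}\le(1+K/t^2)(1+e_t)$ for some constant $K$, so $e_t$ is bounded.

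*Remark 3 (Random assignment):* In the experiments of [2], [3], sample $i$ is sent to $d_i$ uniformly chosen workers, and [2] anticipates that its analysis extends to this case. Suppose that these choices are independent across samples and that the pointwise gradient bound holds. Then (10) remains true, with the expectation also taken over the assignment. To see this, condition on the assignment. The proof gives (10) with $V$ replaced by $\kappa C$ times the left side of (9). Two distinct samples share $d_id_{i'}/n$ workers on average, so (9) holds in expectation, and averaging over the assignment restores $V$.

### B. Non-convex loss functions

*Definition 2 (Smooth):* For $S>0$, we call $\hat L$ smooth with constant $S$ if, for all $\boldsymbol\beta,\boldsymbol\beta'$,

$$\hat L(\boldsymbol\beta)\le\hat L(\boldsymbol\beta')+\langle\nabla\hat L(\boldsymbol\beta'),\boldsymbol\beta-\boldsymbol\beta'\rangle+S\|\boldsymbol\beta-\boldsymbol\beta'\|^2. \tag{13}$$

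In this subsection, the iterations start at $t=0$, conditions (2) and (13) hold, and $\Delta=\hat L(\boldsymbol\beta_0)-\inf\hat L$ is finite.

*Theorem 2 (Convergence with Constant Learning Rates):* Let $T>(4S)^{4/3}-1$, and let $\gamma_t=\gamma$ be the smaller root of $\gamma-S\gamma^2=(T+1)^{-3/4}$. Then

$$\frac1{T+1}\sum_{t=0}^T\mathbb E\|\mathbf g_t\|^2\le\frac{\Delta}{(T+1)^{1/4}}+(T+1)^{3/4}\gamma^2SV, \tag{14}$$

and the last term is at most $4SV(T+1)^{-3/4}$.

*Proof:* See the Appendix. ∎

*Theorem 3 (Convergence with Decaying Learning Rates):* Let $0<\gamma_0<1/(2S)$ and $c=\gamma_0-S\gamma_0^2$. Let $\gamma_t$ be the smaller root of $\gamma_t-S\gamma_t^2=c/\sqrt{t+1}$. Then

$$\frac1{T+1}\sum_{t=0}^T\mathbb E\|\mathbf g_t\|^2\le\frac{\Delta+\gamma_0^2\,[1+\log(T+1)]\,SV}{c\sqrt{T+1}}. \tag{15}$$

*Proof:* See the Appendix. ∎

These are the learning rates of [3], and for fixed $C$ both bounds tend to zero as $T\to\infty$. When $d_i=D$ for all $i$, we have $V=\kappa Cm\left(\frac{m-1}{n}+\frac1D\right)$. In that case (14) is Theorem 2 of [3]. Likewise, (15) implies Theorem 3 of [3], which has the minimum over $t$ on the left and $2+\log(T+1)$ on the right.

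## V. CONCLUSIONS

We gave a self-contained proof of the convergence guarantees of 1-bit GC-DL. Quantization and straggling enter only through the variance of a single message, and the data assignment enters only through one count of pairs. For strongly convex loss functions, the telescoped inequality (12) then gives the bound of [3] at every iteration, with half the constant and under a weaker assumption.

## APPENDIX

Apply (13) to the update (1) and use Lemma 1 to get

$$\mathbb E\hat L(\boldsymbol\beta_{t+1})\le\mathbb E\hat L(\boldsymbol\beta_t)-(\gamma_t-S\gamma_t^2)\,\mathbb E\|\mathbf g_t\|^2+SV\gamma_t^2.$$

Summing over $t$, as in the standard descent argument also followed in [3], gives

$$\sum_{t=0}^T(\gamma_t-S\gamma_t^2)\,\mathbb E\|\mathbf g_t\|^2\le\Delta+SV\sum_{t=0}^T\gamma_t^2. \tag{16}$$

For Theorem 2, every weight on the left equals $(T+1)^{-3/4}$, and dividing by $(T+1)^{1/4}$ gives (14). The smaller root satisfies $S\gamma\le1/2$. Hence $\gamma\le2(T+1)^{-3/4}$, which bounds the last term of (14).

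For Theorem 3, every weight on the left is at least $c/\sqrt{T+1}$. The smaller root decreases with $t$, so $\gamma_t\le\gamma_0$ and

$$\gamma_t=\frac{\gamma_0(1-S\gamma_0)}{(1-S\gamma_t)\sqrt{t+1}}\le\frac{\gamma_0}{\sqrt{t+1}}.$$

Thus $\sum_{t=0}^T\gamma_t^2\le\gamma_0^2[1+\log(T+1)]$. Dividing (16) by $c\sqrt{T+1}$ gives (15).
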